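\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\diver}{\textup{div}}
\newcommand{\fMM}{\textsc{Fair Max-Min}}
\newcommand{\bMM}{\textsc{Balanced Max-Min}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Diverse Data Selection under Balance and Matching Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair Max-Min diversification selects $k$ far-apart elements of a metric space, with a prescribed number from each group. Many fairness requirements do not prescribe these numbers but tie them together: a sample should contain as many women as men from each department, however many people that department contributes. Such \emph{balance} constraints do not form a matroid, and even with $0/1$ distances they encode maximum matching in general graphs.

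We give a constant-factor approximation for Max-Min diversification when two groups must be exactly balanced within each of any number of strata. It works in every metric, runs in expected polynomial time, and extends to all constraints that are expressed by a perfect matching with auxiliary vertices. Our main theorem is a metric version of maximum matching. Given any graph on the points of a metric space and any $\gamma>0$, we find a matching whose endpoints are pairwise $\Omega(\gamma)$ apart and which is as large as every matching whose endpoints are pairwise $\gamma$ apart. The factor lost in diversity is absolute but large (below $3\cdot10^7$). For every other fixed ratio between groups, such as $1{:}2$ or $1{:}1{:}1$, approximation within any factor is NP-hard.
\end{abstract}

\section{Introduction}

A small sample often has to stand in for a large dataset. Such a sample should be \emph{diverse}, so that no two of its elements are near-duplicates, and \emph{fair}, so that demographic groups are properly represented. Moumoulidou, McGregor and Meliou~\cite{MMM} combined these goals in the \fMM{} problem: choose $k_i$ elements from each group $i$ so as to maximize the smallest distance between two chosen elements.

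This model needs the numbers $k_i$ in advance, and a fairness policy may not supply them. Consider a survey panel of $k$ workers with varied profiles. Equal numbers of women and men overall is a weak guarantee, since all the men could be engineers and all the women nurses. A better requirement is equal numbers \emph{within each occupation}. This is the equal-representation form of conditional statistical parity~\cite{Corbett}. It does not say which occupations appear, or how often. That choice should serve diversity, and fixing it badly can force two identical profiles into the panel.

\para{Our focus.}
We study Max-Min diversification when the universe is divided into $m$ \emph{strata}, each stratum is divided into two groups, and the selection must take equally many elements from the two groups of every stratum. We call this problem \bMM{}.

A balanced selection is a disjoint union of pairs, and the problem is equivalent to the following question. Given a graph whose vertices lie in a metric space, find a matching of a given size whose endpoints are pairwise as far apart as possible. Edmonds' algorithm~\cite{Edmonds} makes the endpoints \emph{distinct}. We show that they can be made \emph{distant}, within a constant factor of the best possible and without giving up any edge.

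\subsection*{Contrast with prior work and related problems}

Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Constraint & Approximation & Running time & Source\\
\midrule
fixed quotas & $1/(3m-1)$, then $1/(m+1)$ & polynomial & \cite{MMM,AMMM}\\
fixed quotas & $1/6$ & $2^{O(m2^m)}n^{O(1)}$ & \cite{MNS}\\
fixed quotas & $1/4$ & polynomial for fixed $m$ & \cite{Ansari}\\
fixed quotas & $1/4$ & $2^{O(k)}n^{O(1)}$ & \cite{MTW}\\
\midrule
$1{:}1$ balance in each stratum & constant & expected polynomial & Corollary~\ref{cor:bal}\\
any matching constraint & constant & expected polynomial & Theorem~\ref{thm:general}\\
any other fixed ratio & NP-hard for every factor & & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Max-Min diversification in general metrics, with constraints met exactly. There are $n$ elements and $m$ groups or strata.}
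\label{tab}
\end{table}

\para{Fixed quotas.}
The flow algorithm of~\cite{MMM} contracts chains of nearby points, and its loss is linear in $m$. Addanki et al.~\cite{AMMM} improved the ratio to $1/(m+1)$. They also introduced a linear program with one constraint per ball, and used it to obtain constant factors with approximate fairness. Adriaens and Tatti~\cite{AT} gain a factor of order $\sqrt{\log m}$ when $k\le m$. Three recent papers obtain constant factors with exact quotas~\cite{Ansari,MNS,MTW}, but their running times are not polynomial in both $m$ and $k$. Mestre, Trinh and Wirth~\cite{MTW} also estimate the optimal \emph{value} within a factor of $4$ in polynomial time.

\para{Why balance is different.}
One could try every balanced vector of quotas, but there are exponentially many. One could add the balance equations to the ball program, but its integrality gap is then unbounded (Example~\ref{ex:triangles}). The obstacle is that quotas lead to bipartite graphs, whereas balance produces odd cycles. Which odd cycles matter depends on which points are regarded as too close, and closeness is not transitive.

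\para{Outline of contributions.}
As far as we know, no polynomial-time constant-factor approximation was known for \bMM{} or for the equivalent matching problem.
\begin{itemize}
\item We define \bMM{}, relate it to matchings, and show that every fixed ratio other than $1{:}1$ is NP-hard to approximate within any factor (Section~\ref{sec:def}).
\item For any graph on a metric space, we find in expected polynomial time a matching of diversity $\gamma/C$ that is as large as every matching of diversity $\gamma$, where $C<1.5\cdot10^7$. This gives a $1/C$-approximation for \bMM{} (Section~\ref{sec:alg}).
\item We extend the guarantee, with $2C$ in place of $C$, to all matching constraints. These include balance with lower and upper bounds on each stratum, and disjoint routes in a network (Section~\ref{sec:general}).
\end{itemize}

\section{Balanced Max-Min Diversification: Background and Definition}
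\label{sec:def}

\subsection{Diversity and Matchings}

Let $\cU$ be a set of $n$ points with a pseudometric $d$, and let $\diver(\cS)$ be the least distance between distinct elements of $\cS$. A set is \emph{$t$-diverse} if its distinct elements are at distance at least $t$. A matching is $t$-diverse if the set of all its endpoints is. Balls are open: $B(v,t)=\{w:d(v,w)<t\}$. Adding an \emph{isolated} point means placing it at one common distance from all others, larger than every distance and threshold in use.

Graphs may have parallel edges. Given a matching $M$, write $M(x)$ for the mate of $x$, and call $\{x,M(x)\}$ a \emph{pair}. An \emph{even path} is an alternating path that starts with an edge outside $M$ and ends with an edge of $M$, or has no edges. To \emph{flip} a path is to replace $M$ by its symmetric difference with the path.

Suppose that $x\in Y$ and $Y\setminus\{x\}$ is a union of pairs. An \emph{ear} on $Y$ is a walk
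\[
z,\;y_1,y_1',\;\dots,\;y_p,y_p',\;z'\qquad(p\ge1)
\]
with $z,z'\in Y$, possibly equal, and with distinct interior vertices outside $Y$. Its edges $y_iy_i'$ belong to $M$, and its other edges do not. Adding the ear to $Y$ means adding its interior vertices.

We use the Gallai--Edmonds theorem~\cite[Section 3.2]{LP}. In any graph, let $D$ be the set of vertices missed by some maximum matching, and let $A$ be the set of vertices outside $D$ with a neighbor in $D$. Call the components of the graph induced by $D$ the \emph{odd components}. Each of them has a perfect matching after the removal of any one vertex. Every maximum matching matches all but one vertex of each odd component internally, matches $A$ into distinct odd components, and matches the vertices outside $A\cup D$ among themselves. For a given maximum matching, the exceptional vertex of an odd component is its \emph{base}. We need the following standard consequences.

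\begin{lemma}\label{lem:GE}
Let $M$ be a maximum matching and let $\Gamma$ be an odd component with base $x$.
\begin{enumerate}
\item[(a)] Some even path from an uncovered vertex to $x$ meets $\Gamma$ only in $x$.
\item[(b)] $\Gamma$ can be built from $\{x\}$ by adding ears. At each stage, every vertex of the current set $Y$ is the end of an even path from $x$ inside $Y$.
\item[(c)] There is no ear on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $x\in D$, some even path leads from an uncovered vertex to $x$. Its vertices in even positions lie in $D$, so it leaves each vertex of $A$ by an edge of $M$. Hence it enters $\Gamma$ only at $x$.

(b) If $Y\ne\Gamma$, take $y\in\Gamma\setminus Y$ with a neighbor in $Y$. Comparing $M$ with a perfect matching of $\Gamma-y$ gives an even path from $x$ to $y$ in $\Gamma$. Its part from its last vertex in $Y$, followed by an edge from $y$ to $Y$, is an ear. Each interior vertex of an ear is reached by an even path through one of the two ends.

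(c) Suppose there is an ear. We claim that each $y_i'$ lies in an odd component whose base is among $y_1',\dots,y_i'$. If $y_i\in A$, as is the case for $i=1$, then $y_i'$ is a base. Otherwise $y_i$ lies in the component of $y_{i-1}'$ and is not its base, so $y_i'$ lies there too. Thus $y_p'\in D\setminus\Gamma$ has a neighbor in $\Gamma$, which is impossible.
\end{proof}

\subsection{Balanced Max-Min Diversification}

\para{Problem definition and analysis.}
The universe is partitioned into strata $\cU_1,\dots,\cU_m$, and each $\cU_i$ is partitioned into groups $\cU_i^+$ and $\cU_i^-$. For even $k\ge2$, \bMM{} is the problem
\[
\max_{\cS\subseteq\cU,\ |\cS|=k}\ \diver(\cS)
\qquad\text{subject to}\qquad
|\cS\cap\cU_i^+|=|\cS\cap\cU_i^-|\quad\text{for all }i.
\]
Throughout, we assume that a feasible set exists and write $\ell^*$ for the optimum.

More generally, fix a \emph{ratio} $w=(w_1,\dots,w_h)$ of $h\ge2$ positive integers with greatest common divisor $1$. Divide each stratum into $h$ groups, and require the numbers selected from them to be proportional to $w$. The next theorem explains why we concentrate on $w=(1,1)$.

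\begin{theorem}[\textsc{Hardness}]\label{thm:hard}
For every fixed ratio $w\ne(1,1)$, deciding whether $\ell^*>0$ is NP-complete, even for points on a line. Hence approximation within any factor is NP-hard.
\end{theorem}

\begin{proof}
Membership in NP is clear. Let $q=\sum_a w_a\ge3$. Exact cover of $\{1,\dots,k\}$ by $q$-element sets is NP-complete. For $q=3$ see~\cite{GJ}; for larger $q$, add one block of $q-3$ new elements per triple of the desired cover, and combine every triple with every block. We may assume that $q$ divides $k$ and that there are at least $k/q$ sets.

For each set create a stratum of $q$ points, located at the members of the set, with $w_a$ of them in group $a$. As the $w_a$ have no common divisor, a feasible selection takes all or none of each stratum. It has positive diversity exactly when its strata form an exact cover.
\end{proof}

\subsubsection{Balance as a Matching}

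Join every point of $\cU_i^+$ to every point of $\cU_i^-$. The feasible sets are then the endpoint sets of the matchings with $k/2$ edges. Conversely, let $G$ be \emph{any} graph on a pseudometric space. For each edge create a stratum consisting of copies of its two endpoints, one in each group. Balanced sets of positive diversity correspond to matchings of $G$ with the same diversity. So the two problems are equivalent.

\begin{example}\label{ex:triangles}
Apply the second construction to two disjoint triangles whose six vertices are at mutual distance $1$, with $k=6$. Weight $1/2$ on each of the twelve elements is balanced, has total $6$, and puts weight $1$ at each location. Yet $\ell^*=0$, because the graph has no perfect matching. The feasible sets are also not the bases of a matroid, since exchanging a single element destroys balance.
\end{example}

\section{Approximating Diversity}\label{sec:alg}

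Fix a graph $G$ on $\cU$. It is fairly easy to enlarge a diverse matching at a constant-factor cost in diversity, but these costs multiply when the step is repeated. Our main idea is to undo them. A matching that cannot be enlarged locally defines an instance of the fixed-quota problem. Solving that instance \emph{restores} the diversity and loses a controlled number of edges. We show that a few enlargements always gain more edges than one restoration loses.

Section~\ref{sec:quota} provides the fixed-quota subroutine. Sections~\ref{sec:grow} and~\ref{sec:restore} describe the two steps, and Section~\ref{sec:final} combines them.

\subsection{Diverse Selection: Fixed Quotas}\label{sec:quota}

Consider items in a pseudometric space, each with a list of allowed colors. An \emph{assignment} gives distinct colors to some of the items, each from its own list. Its size and diversity are those of the set of items used. Our instances will have many colors, so the algorithms in Table~\ref{tab} do not suffice.

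\para{Algorithm and intuition.}
We round the ball program of~\cite{AMMM}. Regions of large weight become clusters, which are handled by bipartite matching. The other points are chosen at random. The two parts are linked by the forest rounding that Bansal and Sviridenko~\cite{BS} developed for the Santa Claus problem. To deal with cluster boundaries, we first select two points of each color and then keep one.

We use the theorem of Moser and Tardos~\cite{MT}. Let bad events be determined by independent variables, and write $E'\sim E$ if distinct events $E,E'$ share a variable. Suppose that numbers $z_E\in(0,1)$ satisfy $\Pr[E]\le z_E\prod_{E'\sim E}(1-z_{E'})$. Then resampling finds an outcome avoiding all bad events in at most $\sum_E z_E/(1-z_E)$ expected steps.

\begin{theorem}\label{thm:quota}
Given $\gamma>0$, one can find in expected polynomial time a $(\gamma/452)$-diverse assignment that is at least as large as every $\gamma$-diverse assignment.
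\end{theorem}

\begin{proof}
Let there be $m$ colors. For a target size $t$, add $m-t$ isolated items that allow every color. Replace each item by co-located copies, one for each color in its list, and let $\cV_i$ be the set of copies of color $i$. Consider the program
\[
x\ge0,\qquad x(\cV_i)=1\ \text{ for all }i,\qquad x(B(v,\gamma/2))\le1\ \text{ for all }v.
\]
It is feasible if a $\gamma$-diverse assignment of size $t$ exists. Take the largest feasible $t\le m$ and a solution $x$. Put $s=\gamma/226$. It suffices to find an $(s/2)$-diverse set with one point of each color, since such a set uses each item at most once.

\emph{Clusters.}
Call $v$ \emph{heavy} if $x(B(v,s))>1/32$. Choose a maximal $2s$-diverse set $F$ of heavy points, and join two of them if their distance is less than $7s$. A connected set of $32$ points has a member $f$ within $16$ steps of all the others. Their disjoint balls of radius $s$ would lie in $B(f,113s)=B(f,\gamma/2)$ and have total weight above $1$. So every component $J$ has at most $31$ points.

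Write $J^a=\bigcup_{f\in J}B(f,as)$. The set $J^3$ lies in a ball of radius $(15\cdot7+3)s$, so $x(J^3)\le1$. Choose $a\in\{1,2\}$ with $x(J^{a+1}\setminus J^a)\le1/2$. Call $J^{a+1}$ a \emph{cluster} and $J^a$ its \emph{core}. Points in no cluster are \emph{free}. Distinct clusters are more than $s$ apart, and free points are more than $s$ from every core. By the maximality of $F$, no free point is heavy.

\emph{Requests and slots.}
Create two \emph{requests} for each color $i$. Each spreads one unit of weight over $\cV_i$ according to $x$. Give each cluster two \emph{slots}, one for a point of its core and one for any of its points. The requests place weight at most $2$ on the cluster, and at most $1$ of it is outside the core. So this weight can be divided between the slots with at most $1$ in each. We obtain a weighted bipartite graph in which a request is adjacent to a slot only if the slot can supply a point of its color.

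Shift weight around cycles, preserving the total at each vertex, until the support is a forest. Discard unused slots and root each tree at a request. At each slot, cut all child edges except a heaviest one. Every cut edge has weight at most $1/2$, and slots now have degree at most $2$. Consider a resulting tree $T$.

If $T$ has a slot of degree $1$, re-root $T$ there and serve every request from its parent slot. Otherwise $T$ has one more request than slots, and we call it \emph{short}. Re-rooting a short tree at any request serves all its other requests. At most one cut edge is incident with a request of $T$, namely the former parent edge of its root. Hence the requests of a short tree place weight at least $1-1/2$ on free points.

\emph{Free points.}
Each short tree independently chooses one of its requests together with a free point, with probability proportional to the weight that the request places on the point. The probabilities that a given point $v$ is chosen, summed over all trees, are at most $4x_v$. For two trees, the bad event is that their points are at distance less than $s$.

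Free points are not heavy, so the bad events involving one tree have total probability at most $4/32=1/8$. Ignore events of probability zero and put $z_E=2\Pr[E]$. Then $\prod_{E'\sim E}(1-z_{E'})\ge1-2\cdot2\cdot\frac18=\frac12$, so the Moser--Tardos theorem applies. In expected polynomial time we obtain $s$-diverse choices. Serve all other requests from slots.

\emph{Keeping one point of each color.}
Say that two requests conflict if their points are at distance less than $s/2$. If one request conflicted with two others, the three points would be pairwise closer than $s$. At most one of them could be free, and the others would lie in one cluster. They would then include a free point and the point of a core slot, which is impossible.

So the conflicts form a matching on the requests. Joining the two requests of each color gives a second matching. The union of two matchings is bipartite, and either side has one request of each color and no conflict.
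\end{proof}

\subsection{Diverse Matchings: Growing}\label{sec:grow}

\para{Algorithm and intuition.}
We contract a ball around each endpoint of the initial matching and look for augmenting paths. A long path moves many endpoints, so repeated augmentations could carry them out of their balls. The following lemma pulls them back after each augmentation.

\begin{lemma}\label{lem:pull}
Let $M_0$ be a $2r$-diverse matching, and consider the balls of radius $r>0$ around its endpoints. Let $M'$ be an $r$-diverse matching with at most one endpoint in each ball. For every integer $q$ with $|M_0|\le q\le|M'|$, one can find in polynomial time an $r$-diverse matching with $q$ edges and exactly one endpoint in each ball.
\end{lemma}

\begin{proof}
The balls are disjoint. After they are contracted, both $M_0$ and $M'$ remain matchings. Flip $q-|M_0|$ disjoint $M_0$-augmenting paths of their symmetric difference. Every ball stays covered, by its center or by an endpoint of $M'$. Two endpoints of $M'$ are at least $r$ apart, and a center is at least $r$ from every point outside its ball.
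\end{proof}

The search will end in the following kind of local optimum.

\begin{definition}
A \emph{frame} at scale $r$ consists of a set $Z\subseteq\cU$ of discarded points, a $7r$-diverse set of \emph{centers} in $\cU$, and a matching $M$ of $G-Z$. The matching has exactly one endpoint in $B(c,r)$ for each center $c$, and no other endpoints.

The \emph{hub} of $c$ is $B(c,3r)\setminus Z$. Its points in $B(c,2r)$ are \emph{inner}, and its other points form its \emph{rim}. Points of $\cU\setminus Z$ in no hub are \emph{outer}.

The frame is \emph{stable} if $G-Z$ has no $r$-diverse matching whose endpoints consist of one point from every hub and two further points, neither of them inner.
\end{definition}

The triangle inequality gives three facts that we use repeatedly:
\begin{enumerate}
\item[(D1)] points of different hubs are more than $r$ apart;
\item[(D2)] a rim or outer point is more than $r$ from every endpoint of $M$;
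\item[(D3)] an outer point is more than $r$ from every inner point.
\end{enumerate}
Stability can be tested in polynomial time. For each two non-inner points $u,v\notin Z$ with $d(u,v)\ge r$, remove $B(u,r)\cup B(v,r)$ from the hubs and contract what remains of each hub. Then look for a perfect matching on $u$, $v$ and the hubs. By (D1), any such matching is $r$-diverse.

\begin{lemma}[\textsc{Grow}]\label{lem:grow}
Given a $7r$-diverse matching $M_0$, one can find in polynomial time an $r$-diverse matching $M_1$ with $|M_0|+g$ edges, for some $g\ge0$, and a stable frame at scale $r$. For some $t\le2g$, the matching of the frame has $|M_1|-t$ edges, and $Z$ is a union of $2t$ balls of radius at most $3r$.
\end{lemma}

\begin{proof}
We maintain an $r$-diverse matching $M_1$ with exactly one endpoint in $B(c,r)$ for each endpoint $c$ of $M_0$. Initially $M_1=M_0$. If $|M_1|=|M_0|+g$, then $2g$ endpoints lie outside these balls. Call them \emph{exceptional}.

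Set aside the $t\le2g$ edges with an exceptional endpoint, and let $M$ consist of the other edges. Each of the $2t$ endpoints set aside contributes one ball to $Z$. An exceptional endpoint $v$ contributes $B(v,r)$, and an endpoint in $B(c,r)$ contributes $B(c,3r)$. No endpoint of $M$ lies in $Z$. Taking as centers those $c$ for which $B(c,r)$ contains an endpoint of $M$, we obtain a frame. If it is stable, we stop.

Otherwise take a matching that violates stability, and add back the edges set aside. By the choice of $Z$, the result $M'$ is an $r$-diverse matching with $|M_1|+1$ edges. The two further points are at least $2r$ from every endpoint of $M_0$, so $M'$ has at most one endpoint in each $B(c,r)$. Lemma~\ref{lem:pull} turns $M'$ into a new $M_1$ with one more edge. This happens at most $n/2$ times.
\end{proof}

\subsection{Diverse Matchings: Restoring Diversity}\label{sec:restore}

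Fix a stable frame at scale $r$, with matching $M$, and put $j=|M|$. Let $H$ be obtained from $G-Z$ by contracting each hub and deleting loops. Its vertices are the $2j$ hubs and the outer points, and $M$ matches the hubs perfectly. Each edge of $H$ remembers its original endpoints, so it can meet a hub at an inner point or at a rim point.

\para{Algorithm and intuition.}
Flipping an even path from an outer point to a hub replaces the hub by that point. We want to choose many replacements at once so that the surviving vertices are far apart. To use Theorem~\ref{thm:quota}, we must describe the possible replacements by a bipartite graph.

The Gallai--Edmonds theorem would provide such a description if $M$ were maximum in $H$. It need not be, because stability does not exclude augmenting paths that use two nearby points. Instead we attach a blossom to each vertex separately. We then prove that, for \emph{every} diverse choice of outer points, the blossoms that matter agree with the odd components of a suitable subgraph.

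Call an ear \emph{regular} if its edges meet its interior hubs only at inner points. There is no condition at its two ends. For each vertex $x$ of $H$, start from $\{x\}$ and add regular ears until none remains. Call the result $\beta(x)$. The set $\beta(x)\setminus\{x\}$ is a union of pairs.

A regular ear on a set $Y$ can be found in polynomial time. Take the pairs disjoint from $Y$ and the edges between their inner points. Add two new vertices, each adjacent to those of these hubs that have an inner point adjacent to $Y$. A regular ear is an augmenting path between the new vertices.

Write $x\to x'$ if $x'$ is a hub, $M(x')\notin\beta(x)$, and some edge joins a vertex of $\beta(x)$ to an inner point of $M(x')$. Introduce two colors $\langle y\rangle$ and $[y]$ for each hub $y$, and set
\[
L(x)=\{\langle x'\rangle:x\to x'\}\ \cup\ \{[y]:y\text{ is a hub in }\beta(x)\}.
\]
The \emph{assignment instance of the frame} has three kinds of items:
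\begin{itemize}
\item each outer point $u$, with list $L(u)$;
\item for each hub $y$, its center, with list $\{[y]\}$;
\item for each hub $x$, an isolated item $\hat x$, with list $L(x)\cup\{\langle x\rangle\}$.
\end{itemize}
The color $[y]$ records that $y$ is kept or replaced. The color $\langle x\rangle$ lets at most one replacement pass through $x$.

\para{Approximation-factor analysis.}
We first turn matchings into assignments, and then assignments into matchings.

\begin{lemma}\label{lem:forward}
If $\gamma\ge7r$ and $O$ is a $\gamma$-diverse matching of $G-Z$, then the instance has a $(\gamma-6r)$-diverse assignment of size $2j+2|O|$.
\end{lemma}

\begin{proof}
Each hub contains at most one endpoint of $O$, so $O$ is a matching of $H$. For each outer endpoint $u$ of $O$, follow the path of $O\triangle M$ that starts at $u$.

Every edge of $O$ on this path arrives at an inner point. Suppose that one arrives at a non-inner point $p$, and flip the path up to and including that edge. In $G-Z$ this gives a matching whose endpoints are $u$, $p$, and one point of each hub. All of these are endpoints of $O$ or of $M$. The matching is $r$-diverse by (D1), (D2) and the diversity of $O$, contradicting stability.

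The path therefore has the form $u=x_0,a_1,x_1,\dots,a_\ell,x_\ell$, where $\ell\ge1$, $a_i=M(x_i)$, and the hub $x_\ell$ is not covered by $O$. Different outer endpoints give disjoint paths.

Starting with $i=0$, take the last vertex of the path that lies in $\beta(x_i)$. Since $\beta(x_i)\setminus\{x_i\}$ is a union of pairs, this vertex is $x_h$ for some $h\ge i$. If $h=\ell$, give the item of $x_i$ the color $[x_\ell]$ and stop. Here the item of $x_i$ is $u$ if $i=0$, and $\hat x_i$ otherwise. If $h<\ell$, then $x_i\to x_{h+1}$. Give the item the color $\langle x_{h+1}\rangle$, and continue with $i=h+1$.

After doing this for all paths, give every remaining isolated item $\hat x$ the color $\langle x\rangle$. Give the center of each hub $y$ covered by $O$ the color $[y]$. No color is used twice. We have used all $2j$ isolated items and, for each endpoint of $O$, one item within distance $3r$ of it.
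\end{proof}

\begin{lemma}\label{lem:back}
Let $\rho\ge7r$. From a $\rho$-diverse assignment of size $2j+\tau$, one can find in polynomial time a $(\rho-6r)$-diverse matching of $G$ with at least $\tau-j$ edges.
\end{lemma}

\begin{proof}
Call a hub \emph{kept} if the assignment uses its center item, and \emph{dropped} otherwise. Let $P$ be the set of kept hubs.

\emph{Step 1: chains.}
Start at an outer point $u=x_0$ used by the assignment. If its color is $\langle x_1\rangle$, move to $\hat x_1$. If that item has color $\langle x_2\rangle$, move to $\hat x_2$, and so on. No color is used twice, so these chains $x_0\to x_1\to\cdots$ are disjoint and do not repeat a hub. Each ends at an unused isolated item, or with a color $[y]$, in which case $y$ is dropped.

Let $Q$ be the set of starting points of chains of the second kind. If $q$ outer points are used and $f$ isolated items are unused, then $\tau=q+|P|-f$ and $|Q|\ge q-f$. Hence
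\begin{equation}\label{eq:count}
|Q|+|P|\ge\tau.
\end{equation}

\emph{Step 2: a subgraph in which $M$ is maximum.}
Let $H_Q$ be the subgraph of $H$ on $Q$ and the hubs, without the edges that meet the rim of a dropped hub. It contains $M$. We claim:
\begin{quote}
$(*)$ No alternating path of $H_Q$ that starts in $Q$ ends with an edge outside $M$ arriving at a non-inner point.
\end{quote}
Suppose such a path starts at $u$ and arrives at $p$. Then $p$ is in $Q$ or in the rim of a kept hub. Flipping the path gives a matching of $G-Z$ whose endpoints are $u$, $p$, and one point of each hub. We check that it is $r$-diverse.

Points in different hubs are covered by (D1). If $p$ lies in a hub, the other endpoint in that hub is still the one from $M$, and (D2) applies. A point of $Q$ is at least $\rho-3r$ from the other points of $Q$ and from all points of kept hubs. The endpoints in dropped hubs are inner, so (D3) separates them from $Q$. This contradicts stability and proves $(*)$.

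In particular, $H_Q$ has no augmenting path, so $M$ is a maximum matching of $H_Q$. Apply the Gallai--Edmonds theorem to $H_Q$, and write $\Gamma(x)$ for the odd component with base $x$. Every point of $Q$ is a base.

\emph{Step 3: $\Gamma(x)\subseteq\beta(x)$ for every base $x$.}
Build $\Gamma(x)$ by ears as in Lemma~\ref{lem:GE}(b). We show that these ears are regular. An interior hub $y$ meets exactly one edge $e$ of its ear outside $M$. By Lemma~\ref{lem:GE}(a,b), each end of the ear is reached from $Q$ by an even path that avoids the interior of the ear. Continuing along the ear from the appropriate end gives an alternating path that arrives at $y$ through $e$. By $(*)$, it arrives at an inner point. The endpoints of $M$ are inner as well.

Now suppose that one of these ears is the first to leave $\beta(x)$. Its ends lie in $\beta(x)$. A maximal run of its interior pairs outside $\beta(x)$ then gives a regular ear on $\beta(x)$, and there is none.

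\emph{Step 4: if $\Gamma(x)$ contains no dropped hub, then $\Gamma(x)=\beta(x)$.}
Otherwise, consider the first ear in the construction of $\beta(x)$ that leaves $\Gamma(x)$. As in Step 3, it contains a regular ear on $\Gamma(x)$. The ends of this ear are not dropped hubs, and it meets its interior hubs at inner points. So it lies in $H_Q$, contradicting Lemma~\ref{lem:GE}(c).

\emph{Step 5: disjoint replacements.}
Consider the chain $u=x_0\to\cdots\to x_\ell$ of a point $u\in Q$. The set $\beta(x_\ell)$ contains a dropped hub, and $x_0$ is a base.

Suppose that $x_i$ is a base and $\Gamma(x_i)$ contains no dropped hub. By Step 4, $\Gamma(x_i)=\beta(x_i)$, so $i<\ell$. Since $x_i\to x_{i+1}$, an edge joins $\Gamma(x_i)$ to an inner point of the hub $M(x_{i+1})\notin\Gamma(x_i)$. This edge belongs to $H_Q$. It is not in $M$, because $x_{i+1}\ne x_i$. Thus $M(x_{i+1})\in A$, and $x_{i+1}$ is again a base.

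The chain therefore passes through bases until it first reaches a component containing a dropped hub. By Lemma~\ref{lem:GE}(b), we obtain an even path from $u$ to that hub. It uses only the components of these bases and the mates of these bases. The chains are disjoint, so the paths for different $u$ are disjoint.

Flip all these paths. The result is a matching of $H$ with $j$ edges that covers $Q\cup P$. By~\eqref{eq:count}, it covers at most $2j-\tau$ other vertices. Deleting the edges at those vertices leaves at least $\tau-j$ edges inside $Q\cup P$. So we may return a maximum matching of $H[Q\cup P]$. Its endpoints are within $3r$ of distinct items of the assignment, so it is $(\rho-6r)$-diverse.
\end{proof}

The procedure \textsc{Restore}, with parameter $\rho$, builds the assignment instance of the frame, applies Theorem~\ref{thm:quota} with threshold $452\rho$, and then applies Lemma~\ref{lem:back}.

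\begin{lemma}[\textsc{Restore}]\label{lem:restore}
Let $\rho\ge7r$. Suppose that \textsc{Grow} at scale $r$ adds $g$ edges to $M_0$. Then \textsc{Restore}, applied to the resulting frame, returns a $(\rho-6r)$-diverse matching $N$. If $G$ has a $(452\rho+6r)$-diverse matching with $\nu$ edges, then
\[
|N|\ge2\nu-|M_0|-7g.
\]
\end{lemma}

\begin{proof}
Each of the $2t$ balls forming $Z$ contains at most one endpoint of the matching with $\nu$ edges. So at least $\nu-2t$ of its edges lie in $G-Z$. By Lemma~\ref{lem:forward} and Theorem~\ref{thm:quota}, we find a $\rho$-diverse assignment of size at least $2j+2(\nu-2t)$. Since $j=|M_0|+g-t$ and $t\le2g$, Lemma~\ref{lem:back} gives
\[
|N|\ge2(\nu-2t)-j=2\nu-|M_0|-g-3t\ge2\nu-|M_0|-7g.\qedhere
\]
\end{proof}

\subsection{Diverse Matchings: Final Algorithm}\label{sec:final}

\para{Algorithm and intuition.}
If \textsc{Grow} gains few edges, Lemma~\ref{lem:restore} yields a larger matching of full diversity. If it gains many edges five times in a row, the matching is large enough. Given $\gamma>0$, set
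\[
r_1=\gamma/5882,\qquad r_i=7^{1-i}r_1\quad(0\le i\le5),\qquad\rho=13r_1.
\]
For $1\le i\le5$ we have $452\rho+6r_i\le\gamma$ and $\rho-6r_i\ge r_0$. The algorithm starts with $M_0=\emptyset$ and repeats the following round.
\begin{enumerate}
\item For $i=1,\dots,5$, apply \textsc{Grow} to $M_{i-1}$ at scale $r_i$ to obtain $M_i$ and a stable frame. Apply \textsc{Restore} to that frame to obtain $N_i$.
\item If some $N_i$ has more edges than $M_0$, set $M_0=N_i$ and start a new round. Otherwise return $M_5$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $C=5882\cdot7^4<1.5\cdot10^7$. Given any graph on a finite pseudometric space and any $\gamma>0$, the algorithm returns, in expected polynomial time, a $(\gamma/C)$-diverse matching with at least as many edges as every $\gamma$-diverse matching.
\end{theorem}

\begin{proof}
Every $N_i$ is $r_0$-diverse, so $M_0$ always is. Hence each call to \textsc{Grow} receives a $7r_i$-diverse matching, and the output has diversity at least $r_5=\gamma/C$. Every round but the last enlarges $M_0$, so there are at most $n/2+1$ rounds.

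Let $\nu$ be the largest size of a $\gamma$-diverse matching. In the last round, put $\eta_i=\nu-|M_i|$. If $\eta_0\le0$ we are done, as $|M_5|\ge|M_0|$. So suppose $\eta_0>0$. The $i$th call to \textsc{Grow} gains $\eta_{i-1}-\eta_i$ edges. Since $|N_i|\le|M_0|$, Lemma~\ref{lem:restore} gives
\[
\eta_0\le\nu-|N_i|\le7(\eta_{i-1}-\eta_i)-\eta_{i-1}.
\]
Equivalently, $\eta_i+\eta_0\le\frac67(\eta_{i-1}+\eta_0)$. Therefore
\[
\eta_5+\eta_0\le2\,(6/7)^5\,\eta_0<\eta_0,
\]
and $|M_5|\ge\nu$.
\end{proof}

\begin{corollary}\label{cor:bal}
\bMM{} has a $1/C$-approximation, for any number of strata, that runs in expected polynomial time. The output always has exactly $k$ elements and is exactly balanced.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the graph joining $\cU_i^+$ to $\cU_i^-$ for all $i$, trying every positive pairwise distance as $\gamma$. Trim each output with at least $k/2$ edges to exactly $k/2$. Return the most diverse among these candidates and one arbitrary feasible set. If $\ell^*>0$, the guess $\gamma=\ell^*$ gives diversity at least $\ell^*/C$.
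\end{proof}

\section{Generalizing to Matching Constraints}\label{sec:general}

A policy may also require that certain strata be represented. Such lower bounds are not captured by the size of a matching. We express them with auxiliary vertices that must be covered.

\begin{definition}
A \emph{matching constraint} consists of an integer $k\ge2$ and a graph $G$ on $\cU\cup W$, where $W$ is a set of auxiliary vertices disjoint from $\cU$. A set $\cS\subseteq\cU$ is feasible if $|\cS|=k$ and $G[\cS\cup W]$ has a perfect matching.
\end{definition}

\para{Algorithm and intuition.}
We find one diverse matching that covers $W$ and another that has enough edges. Lemma~\ref{lem:pull} combines them.

\begin{theorem}\label{thm:general}
Given any pseudometric and any satisfiable matching constraint, one can find in expected polynomial time a feasible set of diversity at least $\ell^*/(2C)$.
\end{theorem}

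\begin{proof}
First suppose that we know $\gamma=\ell^*>0$. Treat the vertices of $W$ as isolated points. Let $\cS^*$ be optimal and put $q=(k+|W|)/2$. A perfect matching of $G[\cS^*\cup W]$ is $\gamma$-diverse and has $q$ edges. So Theorem~\ref{thm:main} gives a $(\gamma/C)$-diverse matching $M'$ with at least $q$ edges.

Next take the Gallai--Edmonds decomposition of $G[W]$, with set $A$ and $p$ odd components. Form an assignment instance whose colors are these components and whose items are $\cU\cup A$. An item allows the components adjacent to it in $G$. The perfect matching of $G[\cS^*\cup W]$ matches some vertex of each odd component into $\cS^*\cup A$. Hence $p-|A|\le k$, and some $\gamma$-diverse assignment uses all the colors. Theorem~\ref{thm:quota} finds a $(\gamma/452)$-diverse one. Let $\cS_0$ be its set of items in $\cU$.

In the bipartite graph between the components and $A\cup\cS_0$, start from a matching that covers $A$ and augment it until it covers every component. It then uses exactly $p-|A|$ points of $\cU$. Extend it inside the components and on the rest of $W$. This gives a $(\gamma/452)$-diverse matching $M_0$ that covers $W$ and has at most $q$ edges.

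Apply Lemma~\ref{lem:pull} with $r=\gamma/(2C)$. Its hypotheses hold because $M_0$ and $M'$ are both $2r$-diverse. We obtain an $r$-diverse matching with exactly $q$ edges. It covers $W$, since the ball of radius $r$ around an auxiliary vertex contains nothing else. Its other $k$ endpoints form the required set.

As $\ell^*$ is unknown, we try all positive pairwise distances, discard guesses for which a step fails, and keep the best set. One more run, with all distinct points at distance $1$, supplies a feasible set in case $\ell^*=0$.
\end{proof}

\begin{corollary}\label{cor:apps}
Each of the following problems has a $1/(2C)$-approximation in expected polynomial time.
\begin{enumerate}
\item[(a)] \bMM{} with additional bounds $a_i\le|\cS\cap\cU_i^+|=|\cS\cap\cU_i^-|\le b_i$.
\item[(b)] Given an undirected network whose terminals are the points of $\cU$, find $q$ vertex-disjoint paths, each joining two terminals and containing no other, that maximize the diversity of their $2q$ ends.
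\item[(c)] Given two pseudometrics on $\cU$, select $k$ elements that maximize the smaller of their two diversities.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We may assume $b_i\le k/2$. Give stratum $i$ a total of $b_i$ pairs of auxiliary vertices. In each pair, join one vertex to all of $\cU_i^+$ and the other to all of $\cU_i^-$. In all but $a_i$ of the pairs, also join the two vertices to each other. Each pair either uses its own edge or takes one element from each group.

(b) Use Gallai's reduction~\cite{Gallai}. Replace each non-terminal by two adjacent auxiliary copies, and join copies of adjacent vertices. Then $\cS$ is the set of ends of a family of such paths exactly when $G[\cS\cup W]$ has a perfect matching, and the paths can be read from the matching.

(c) Place copies of the two spaces far apart, join the two copies of each element, and ask for $2k$ points with $W=\emptyset$.
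\end{proof}

\section{Related Work}

Without constraints, the farthest-point heuristic is a $1/2$-approximation for Max-Min diversification, and any better factor is NP-hard~\cite{RRT}. The same barrier holds for matching constraints, which include fixed quotas: join $k_i$ auxiliary vertices to group $i$. Mahabadi, Narayanan and Sivashankar~\cite{MNS} generalize quotas in another direction, allowing lower and upper bounds on overlapping groups, in time doubly exponential in the number of groups. The view of a balanced set as a union of mixed pairs also underlies the fairlets of Chierichetti et al.~\cite{Fairlets} in fair clustering.

With unit quotas, \fMM{} asks for an independent transversal of a threshold graph. Mestre et al.~\cite{MTW} exploit this through Haxell's theorem~\cite{Haxell} and its algorithmic form~\cite{GH}. Metric versions of classical packing theorems are also studied in graph theory. Examples are the bounded-diameter K\H{o}nig theorem of DeBiasio et al.~\cite{DGHS} and the coarse Gallai theorem of Distel et al.~\cite{Distel}. These are structural results whose bounds depend on the size of the packing. Theorem~\ref{thm:main} is algorithmic, preserves the size exactly, and loses only an absolute factor in distance.

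\section{Summary and Future Directions}

Max-Min diversification has a constant-factor approximation under every matching constraint. In particular, two groups can be balanced exactly within any number of strata. Unless NP has randomized polynomial-time algorithms, $1{:}1$ is the only fixed ratio for which any approximation is possible.

\para{Improved bounds.}
Our constant is far too large to be a practical guarantee, and we have not optimized it. The reduction to fixed quotas is deterministic and uses Theorem~\ref{thm:quota} as a black box. Replacing $452$ by $\alpha$ gives $C=7^4(13\alpha+6)$. A small constant would require a restoration step that loses fewer edges.

\para{Problem variants.}
Our analysis counts edges and does not handle utilities. We leave open whether one can match the \emph{weight} of every $\gamma$-diverse matching in a general graph with diversity $\Omega(\gamma)$. We also leave open whether perfect matchings can be replaced by nonsingular principal submatrices of an arbitrary skew-symmetric matrix.

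\begin{thebibliography}{99}\small

\bibitem{AMMM} R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou. Improved approximation and scalability for fair max-min diversification. In \emph{ICDT}, 2022. arXiv:2201.06678.

\bibitem{AT} F.~Adriaens and N.~Tatti. Fair diversity maximization with few representatives. arXiv:2506.08110, 2025.

\bibitem{Ansari} M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh. Fair diversity maximization via local search. arXiv:2610.04404, 2026.

\bibitem{BS} N.~Bansal and M.~Sviridenko. The Santa Claus problem. In \emph{STOC}, 2006.

\bibitem{Fairlets} F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii. Fair clustering through fairlets. In \emph{NIPS}, 2017.

\bibitem{Corbett} S.~Corbett-Davies, E.~Pierson, A.~Feller, S.~Goel, and A.~Huq. Algorithmic decision making and the cost of fairness. In \emph{KDD}, 2017.

\bibitem{DGHS} L.~DeBiasio, A.~Gir\~ao, P.~Haxell, and M.~Stein. A bounded diameter strengthening of K\H{o}nig's theorem. arXiv:2409.18250, 2024.

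\bibitem{Distel} M.~Distel, U.~Giocanti, J.~Hodor, C.~Legrand-Duchesne, and P.~Micek. A coarse Gallai theorem. arXiv:2601.18439, 2026.

\bibitem{Edmonds} J.~Edmonds. Paths, trees, and flowers. \emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{Gallai} T.~Gallai. Maximum-Minimum S\"atze und verallgemeinerte Faktoren von Graphen. \emph{Acta Math. Acad. Sci. Hungar.}, 12:131--173, 1961.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GH} A.~Graf and P.~Haxell. Finding independent transversals efficiently. arXiv:1811.02687, 2018.

\bibitem{Haxell} P.~E. Haxell. A condition for matchability in hypergraphs. \emph{Graphs and Combinatorics}, 11:245--248, 1995.

\bibitem{LP} L.~Lov\'asz and M.~D. Plummer. \emph{Matching Theory}. North-Holland, 1986.

\bibitem{MNS} S.~Mahabadi, S.~Narayanan, and V.~Sivashankar. Local search for fair max-min diversification. arXiv:2609.36513, 2026.

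\bibitem{MTW} J.~Mestre, L.~K. Trinh, and A.~Wirth. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.

\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{Journal of the ACM}, 57(2), 2010.

\bibitem{MMM} Z.~Moumoulidou, A.~McGregor, and A.~Meliou. Diverse data selection under fairness constraints. In \emph{ICDT}, 2021. arXiv:2010.09141.

\bibitem{RRT} S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi. Heuristic and special case algorithms for dispersion problems. \emph{Operations Research}, 42(2):299--310, 1994.

\end{thebibliography}
\end{document}
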